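# Limits to stable leaderboards: An LLM judge that never hurts never helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing methods combine a few ground truth labels with many verdicts of an LLM judge. Dorner, Nastl and Hardt showed that, for a model at least as good as its judge, this is worth at most a doubling of the labels. We ask what a leaderboard can gain. Call a ranking *stable* if adding a model never changes the order of the others, as when each model is debiased separately.

Our main result is an impossibility theorem in the style of Arrow. A stable ranking that is asymptotically never worse than the labels alone is never better than the labels stratified by prompt features. This holds for all ranking rules, including biased ones and ones that compute no scores.

We also determine the exact trade-off. Suppose every comparison may take up to $H$ times as many labels as it would without a judge. With three or more answer options, or on open-ended tasks, no finite $H$ buys any gain. With two options, the best gain is $(2-\sqrt H)^{-2}$ for $H<4$ and unbounded for $H=4$. For unbiased scores, the known factor two costs $H=9/4$ with two options and $H=\infty$ otherwise.

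## 1 Introduction

Expert labels are expensive, and LLM judges are cheap but biased. Prediction-powered inference (PPI) uses a small labeled sample to remove the bias from a large judged sample. Much of its appeal is that it seems safe: once tuned, it has asymptotically no more variance than the labels alone. Dorner, Nastl and Hardt (2025), henceforth DNH, bounded its upside. At the *evaluation frontier*, where the judge is no better than the evaluated model, no unbiased estimator gains more than a factor two.

Both statements concern the score of one model, but benchmarks are mostly used to compare models. Similar models succeed and fail on largely the same prompts, so sampling noise cancels in the difference of their scores. Debiasing each score separately can destroy this cancellation. DNH (Appendix A.2) instead tune PPI for each pair of models, and remark that the resulting comparisons may fail to be transitive. One could also debias all models jointly, but then a new submission can reorder old ones.

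We show that no method avoids all three defects. To gain from the judge's verdicts, a method must hurt some comparison, produce cycles, or let the order of two models depend on a third.

### 1.1 Our contributions

The *harm* $H$ of a ranking rule is the largest factor by which it increases the number of labels needed for a comparison at the frontier.

- We first observe that comparisons are not subject to the factor two. Without stability, gains can be unbounded at no harm (Proposition 1).
- Our main result (Theorem 2) gives the best gain of a stable rule for every value of $H$. It needs neither the unbiasedness nor the black-box assumption of DNH. Pairwise methods that beat it must produce cycles (Corollary 3).
- For unbiased scores, we replace the factor two by a sharp function of $H$ that holds at every sample size (Theorem 4).
- On open-ended tasks, the harm grows polynomially. If a stable rule has a constant advantage on one comparison, its $n$ labels are worth only $O(\sqrt n)$ on another (Theorem 5).

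The table lists some values. Each entry is a supremum and cannot be improved.

| Task | Harm allowed | Gain on a comparison | Gain on an unbiased score |
|---|---|---|---|
| Open-ended, or at least three options | any finite $H$ | 1 | 1 |
| Two options | 1 | 1 | 1 |
| Two options | 9/4 | 4 | 2 |
| Two options | 4 | $\infty$ | 2 |

## 2 Formal setup and motivation

We evaluate $K$ models on the same prompts. On a random prompt, model $i$ has a true score $s_i\in\{0,1\}$ and a proxy score $\tilde s_i\in\{0,1\}$. We write
$$b_i=\mathbb E s_i,\qquad \mathrm{AG}_i=\mathbb P(s_i=\tilde s_i).$$
Following DNH, the model is *at the frontier* if $1/2\le \mathrm{AG}_i\le b_i$. It is *strictly* at the frontier if both inequalities are strict.

Two kinds of information are free: a feature $w$ of the prompt that does not depend on the evaluated models, and an observation $z_i$ for each model. Both range over fixed finite sets. We consider two types of task.

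- **Q&A with $L\ge2$ options.** The correct answer is $y$, model $i$ answers $z_i$, and $s_i=\mathbb I(z_i=y)$. The feature $w=(\tilde m,w')$ consists of the judge's answer $\tilde m$ and any further information $w'$, such as the topic or the judge's confidence. The proxy is $\tilde s_i=\mathbb I(z_i=\tilde m)$.
- **Open-ended tasks.** Here $z_i$ is the judge's report on the output of model $i$, and it includes the verdict $\tilde s_i$. Any joint law of features, reports and true scores is allowed.

To treat both at once, we write a labeled prompt as a *row* $(u,r_1,\dots,r_K)$. For Q&A, $u=(w,y)$ and $r_i=z_i$. For open-ended tasks, $u=w$ and $r_i=(z_i,s_i)$. An *instance* is a law $P$ of the row. Its *unlabeled law* $\pi(P)$ is the marginal law of $(w,z_1,\dots,z_K)$.

A *ranking rule* outputs a strict order of the models, for every $n$ and $K$. It receives $n$ IID rows, the exact law $\pi(P)$, any number of independent samples from that law, and a random seed. Revealing $\pi(P)$ only strengthens our negative results.

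### 2.1 Stability, harm and sample efficiency

A rule is **stable** if it always orders two models as it would with all other models deleted from its input. This is independence of irrelevant alternatives. Computing a score for each model from its own data and sorting gives a stable rule. We break ties by the listing order or its reverse, according to one fair coin. The *ground truth ranking* is the stable rule that sorts by the sample means of $s_i$.

A sequence of instances $P_n$ is *regular* if it converges to an instance $P$ of full support with all models strictly at the frontier. A *close pair* is a regular two-model sequence with
$$\sqrt n\,(b_1-b_2)\to g\in\mathbb R\setminus\{0\}.$$
This is the scale at which $n$ labels begin to separate the models. Put
$$D=s_1-s_2,\qquad \sigma^2=\mathrm{Var}_P(D),\qquad \sigma_w^2=\mathbb E_P\mathrm{Var}_P(D\mid w).$$

Let $p_n$ be the probability that a rule orders the pair correctly, and let $\Phi$ be the standard normal distribution function. For the ground truth ranking, $p_n\to\Phi(|g|/\sigma)$. Reweighting the sample to match the known law of $w$, called post-stratification, gives $p_n\to\Phi(|g|/\sigma_w)$. That rule is stable and never looks at a proxy score.

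For $H\ge1$, a rule has **harm at most $H$** if every close pair of the given task type satisfies
$$\liminf_n p_n\ \ge\ \Phi\!\left(\frac{|g|}{\sigma\sqrt H}\right).$$
That is, the rule always does as well as the ground truth ranking would with $n/H$ labels. Its **sample efficiency factor** $\tau\in[0,\infty]$ on a close pair is defined by
$$\max\{1/2,\ \limsup_n p_n\}=\Phi\!\left(\frac{\sqrt\tau\,|g|}{\sigma_w}\right).$$
Thus $\tau$ measures what the rule adds to post-stratification.

### 2.2 Comparisons can gain more than a factor two

With $\tilde s_{i,t}$ and $s_{i,t}$ the scores on row $t$, the PPI score with weight $\lambda$ is
$$\hat\theta_{i,\lambda}=\frac1n\sum_{t=1}^n(s_{i,t}-\lambda\tilde s_{i,t})+\lambda\,\mathbb E\tilde s_i .$$

**Proposition 1.**

*(a) For every task type, there is a rule with harm $1$ whose factor $\tau$ is unbounded over close pairs.*

*(b) Let $\lambda\in[0,1]$. Sorting by $\hat\theta_{i,\lambda}$ is stable, and its factor $\tau$ comes arbitrarily close to $(1-\lambda)^{-2}$. For Q&A with two options, its harm is at most $(1+\lambda)^2$.*

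*Proof.* Let $\tilde D=\tilde s_1-\tilde s_2$ and consider the following instance. On mass $1/4$, both models are right and the judge rejects both. Elsewhere the judge is right, and each model errs on its own set of mass $1/10$, the two sets being disjoint. Then $b_i=0.9$, $\mathrm{AG}_i=0.75$ and $\tilde D=D$. We make $w$ uniform and independent of $D$, in Q&A by permuting the option names at random.

Mix this law with the uniform law on rows, giving the latter a small weight $\eta$. Then move mass $n^{-1/2}$ from a row with $D=-1$ to one with $D=1$. The result is a close pair with $\sigma_w=\sigma$. By the central limit theorem, the rule in (b) has $\tau=\sigma^2/\mathrm{Var}(D-\lambda\tilde D)$, which tends to $(1-\lambda)^{-2}$ as $\eta\to0$.

With two options we always have $|\tilde D|=|D|$. In the limit of any close pair $\mathbb ED=0$, so $\mathrm{Var}(D-\lambda\tilde D)\le(1+\lambda)^2\sigma^2$. This proves (b).

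For (a), post-stratify all scores on $(w,z_1,\dots,z_K)$. On a close pair, the estimated gap is asymptotically normal with variance $\mathbb E\,\mathrm{Var}(D\mid w,z_1,z_2)/n$. This is at most both $\sigma^2/n$ and $\mathrm{Var}(D-\tilde D)/n$. ∎

The rule in (a) is unstable and the rule in (b) is harmful. We next show that this choice is forced.

## 3 Stable leaderboards pay for every gain

### 3.1 The exact trade-off for ranking

**Theorem 2.** *Consider a stable ranking rule with harm at most $H<\infty$.*

*(a) For open-ended tasks, and for Q&A with $L\ge3$ options, every close pair has $\tau\le1$.*

*(b) For Q&A with two options and $H<4$, every close pair has*
$$\tau\le\frac1{(2-\sqrt H)^2}.$$

Post-stratification attains (a). By Proposition 1, PPI with the fixed weight $\lambda=\sqrt H-1$ shows that (b) is sharp and that no bound holds at $H=4$.

For black-box rules, which read only true and proxy scores, the theorem holds with $\sigma$ in place of $\sigma_w$. Indeed, permuting the option names at random and redrawing the other features makes $w$ independent of $D$, without changing what such a rule sees.

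We prove Theorem 2 in Appendix A.1. The idea is to place the two models between two near-copies, one slightly better than the first and one slightly worse than the second. We then give the rule *false* unlabeled data about the copies, chosen to cancel what the judge reveals about their order. Bounded harm forces the rule to order each copy correctly against its original despite the false data. By transitivity, the rule can then do no better on the originals than on the copies.

With two options, changing an answer always changes its score. Overcoming the false data then requires a definite accuracy margin between copy and original, and this margin produces the constant in (b). With three options, one wrong answer can be exchanged for another, and any positive margin suffices.

### 3.2 Better pairwise methods must produce cycles

The proof uses stability only to exclude cycles among four models, so it gives slightly more.

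**Corollary 3.** *Suppose a rule for ordering two models has harm at most $H$ and violates the bound of Theorem 2 on some close pair. Then on some regular four-model sequence, the probability that its pairwise verdicts contain a cycle does not tend to zero.*

Consider the pair-optimized estimator of DNH with consistently estimated weights. It has harm $1$, and its gain is unbounded on the pairs of Proposition 1. So it does produce cycles, and so does every modification that keeps harm $1$ and some gain.

### 3.3 The price of twice the data

We now return to scores, in the black-box setting of DNH. Let $\mathcal P$ be the set of full-support laws of $(s,\tilde s)$ that are strictly at the frontier. A *debiasing method* $F$ sees $n$ samples of $(s,\tilde s)$ for one model, the law of $\tilde s$, unlabeled proxy scores and a seed. It must be unbiased for $\mathbb Es$, with finite variance, on all of $\mathcal P$. Its sample efficiency factor is
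$$\tau(F)=\frac{\mathrm{Var}(s)/n}{\mathrm{Var}(F)}.$$
DNH prove $\tau(F)\le2$.

Write $F_i$ for the method applied to model $i$. We say that $F$ has *variance harm at most $H$* if
$$\mathrm{Var}(F_1-F_2)\le H\,\mathrm{Var}(D)/n$$
on every two-model instance with both marginals in $\mathcal P$.

**Theorem 4.** *Fix any $n$ and a debiasing method $F$ with variance harm at most $H<\infty$.*

*(a) For open-ended tasks, and for Q&A with $L\ge3$ options, $\tau(F)\le1$ on all of $\mathcal P$.*

*(b) For Q&A with two options and $1\le H\le 9/4$,*
$$\sup_{\mathcal P}\tau(F)\le\frac1{(2-\sqrt H)^2+(\sqrt H-1)^2}.$$
*PPI with weight $\sqrt H-1$ has variance harm at most $H$ and attains equality.*

The proof is in Appendix A.2. The bound in (b) rises from $1$ at $H=1$ to $2$ at $H=9/4$. Halving the cost of some scores therefore more than doubles the cost of some comparisons. On a four-option task such as MMLU, any saving on any score makes the worst-case harm infinite.

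## 4 Going beyond constant factors

Theorem 2(a) says that the harm is unbounded, but not how fast it grows with $n$. For open-ended tasks we can answer this at finite sample size. In this section there is no feature $w$, and $z_i=\tilde s_i$. We call one model a *$\Delta$-improvement* of another if its score is at least as high on every prompt and higher by $\Delta$ on average.

**Theorem 5.** *Consider two frontier models on an open-ended task with $b_1>b_2$ and*
$$\kappa=\min\{\mathbb P(D=-1),\,b_2-1/2\}>0.$$
*Let $n\ge1/\kappa$. Suppose a stable rule orders them correctly with a probability that exceeds that of the ground truth ranking by $a>0$. Put $\Delta=\frac a2\sqrt{\kappa/n}$. Then there are two frontier models, one a $\Delta$-improvement of the other, that the rule misorders with probability at least $a/4$.*

We prove this in Appendix A.3. With $n_0$ labels, the ground truth ranking misorders a $\Delta$-improvement with probability $\frac12(1-\Delta)^{n_0}$. For fixed $a$ and $\kappa$, it therefore matches the rule on this pair with
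$$n_0=\lceil\log(2/a)/\Delta\rceil=O(\sqrt n)$$
labels.

The order of $\Delta$ is optimal. PPI with weight $1/2$ has a constant advantage on the pairs of Proposition 1. By Chebyshev's inequality, it misorders a gap of $\Delta$ with probability at most $4/(n\Delta^2)$.

## 5 Related work

**Debiasing and its limits.** The estimators in Section 2.2 are due to Chaganty et al. (2018) and Angelopoulos et al. (2023a,b). Boyeau et al. (2024) and Chatzi et al. (2024) apply PPI to model evaluation and ranking, and Fisch et al. (2024) combine it with stratification. DNH is the closest work. We take from it the frontier condition and the question of transitivity, and Theorem 4 uses its correlation bound. Mani et al. (2025) show that estimating the PPI weight can hurt in small samples. The harm we find persists as $n\to\infty$.

**Comparing models with a judge.** Li (2026) computes the efficiency of PPI for a paired difference under a model of judge errors, and finds that correlation between the two systems can reduce the gain. Gao et al. (2026) observe that automatic metrics usually correlate less with score differences than with scores. Fiedler (2026) shows that sharing a calibration across models can bias comparisons. For arena data, Sargent et al. (2026) tune weights jointly over all pairs so that the trace of the asymptotic covariance never increases. These works analyze particular estimators. To our knowledge, no limit for all stable rules was known.

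**Social choice.** Arrow (1951) showed that transitivity and independence of irrelevant alternatives severely restrict aggregation, and Mossel (2012) gave a quantitative version. Zhang and Hardt (2024) and Gordienko et al. (2026) bring this view to benchmarks with several tasks or criteria. Comparing two alternatives through auxiliary ones is a device we borrow from that literature. Our setting has a single criterion and a true ranking, so the obstruction is statistical. Our other tools are classical: local asymptotic testing and the Hájek projection (van der Vaart, 1998).

## 6 Discussion

The guarantee that debiasing never hurts holds for single scores and for single comparisons. It does not extend to a stable leaderboard that gains from the judge's verdicts. The pairs that suffer in Theorem 2 consist of a model and a near-copy, a situation that arises when comparing checkpoints or ablations. The proof uses the frontier condition only as an open condition on each model. A stronger but imperfect judge therefore does not remove the problem.

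A benchmark designer has three options.

1. Accept harm. With two answer options, a fixed PPI weight gives the best trade-off.
2. Debias jointly, and accept that new submissions can reorder old ones.
3. Use the judge only through features that do not depend on the evaluated model. The judge's confidence or the answers of a frozen reference panel can serve as $w$, and post-stratifying on them is stable and has harm $1$.

Our results are worst-case statements, and we have not measured the harm on real leaderboards. They assume finite-valued features and a common IID sample of labeled prompts. They do not cover arenas in which different models face different prompts, or adaptive label selection (Zrnic and Candès, 2024; Angelopoulos et al., 2025). We also leave open whether the rate in Theorem 5 holds for Q&A with three or more options.

## A Proofs

### A.1 Theorem 2 and Corollary 3

We write $i\succ j$ if the rule, run on models $i$ and $j$ alone, puts $i$ first. The unit mass at $x$ is $[x]$. For a signed measure $\delta$ on a finite set and a law $A$ of full support, put
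$$\delta(f)=\sum_x\delta(x)f(x),\qquad \|\delta\|_A^2=\sum_x\frac{\delta(x)^2}{A(x)}.$$
The marginalization $\pi$ extends linearly to signed measures.

We first bound how much false unlabeled data can mislead the rule.

**Lemma 6.** *Let a rule have harm at most $H$. Let $A_n\to A$ be a regular sequence for two models $i,j$, listed in either order, with $\sqrt n(b_i-b_j)\to t\in\mathbb R$. Let $\delta$ be a signed measure of total mass zero with $t+\delta(s_i-s_j)>0$. Run the rule with labeled rows from $A_n$, but with the unlabeled input of $A_n+\delta/\sqrt n$. Then*
$$\limsup_n\mathbb P(j\succ i)\le\Phi\!\left(\|\delta\|_A-\frac{t+\delta(s_i-s_j)}{\sqrt{H\,\mathrm{Var}_A(s_i-s_j)}}\right).$$

*Proof.* Let $h$ be the fraction in the display, $d=\|\delta\|_A$, and $E=\{j\succ i\}$. For large $n$, the laws $Q_n=A_n+\delta/\sqrt n$ form a close pair with limit $A$ in which model $i$ is better. Write $\mathbb Q$ for the law of the input under $Q_n$. The harm assumption gives $\limsup\mathbb Q(E)\le\Phi(-h)$. This settles the case $d=0$.

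Suppose $d>0$. The laws $\mathbb P$ and $\mathbb Q$ differ only in the labeled rows. Their log-likelihood ratio $\ell$ is the sum over rows $x$ of
$$\log\frac{A_n(x)}{Q_n(x)}=-\frac{\delta(x)}{\sqrt nA_n(x)}+\frac{\delta(x)^2}{2nA_n(x)^2}+O(n^{-3/2}).$$
By the central limit theorem, $\ell$ converges to $N(d^2/2,d^2)$ under $\mathbb P$ and to $N(-d^2/2,d^2)$ under $\mathbb Q$. For every $k$, the Neyman–Pearson inequality gives
$$\mathbb P(E)\le\mathbb P(\ell>k)+e^k\big(\mathbb Q(E)-\mathbb Q(\ell>k)\big).$$
Take $k=hd-d^2/2$. Then $\mathbb Q(\ell>k)\to\Phi(-h)$ and $\mathbb P(\ell>k)\to\Phi(d-h)$. ∎

Now fix a close pair $P_n\to P$, naming the models so that $g>0$. Put $\Lambda=\sqrt H-1$. Fix any $G>g$ in case (a), and any $G>g/(1-\Lambda)$ in case (b). It suffices to show
$$\limsup_n\mathbb P(1\succ2)\le\Phi(G/\sigma_w).\tag{1}$$

Define the signed measure
$$v=\frac{D-\mathbb E_P[D\mid w]}{\sigma_w^2}\,P.$$
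It satisfies $v(D)=1$ and $\|v\|_P=1/\sigma_w$, and its $w$-marginal is zero. Let $v_i$ be its $(w,z_i)$-marginal, for $i=1,2$.

**Step 1: Adding two near-copies.** Model $i+2$ will be a copy of model $i$. The construction uses margins $t_1,t_2>0$ and masses
$$e_i(u,r,r')=e_i(u,r',r)>0\qquad(r\ne r').$$
The masses depend on a parameter $\varepsilon$ and vanish as $\varepsilon\to0$. We specify them in Step 4.

Draw $(u,r_1,r_2)$ from $P_n$. Independently for $i=1,2$, set $r_{i+2}=r'$ with probability $e_i(u,r_i,r')/P_n(u,r_i)$ for each $r'\ne r_i$, and otherwise set $r_{i+2}=r_i$. By the symmetry of $e_i$, the pairs $(u,r_{i+2})$ and $(u,r_i)$ have the same law.

Now add $t_1/\sqrt n$ to one entry of $e_1$ that turns score $0$ into $1$. Add $t_2/\sqrt n$ to one entry of $e_2$ that turns score $1$ into $0$. For small $\varepsilon$, this defines a regular four-model sequence $A_n\to A$. Its marginal on models $1,2$ is $P_n$, and
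$$\sqrt n(b_3-b_1)=t_1,\qquad\sqrt n(b_2-b_4)=t_2,\qquad\sqrt n(b_3-b_4)\to g+t_1+t_2.$$
Write $A_{ij}$ for the two-model marginals of $A$. As $\varepsilon\to0$, we have $A_{34}\to P$.

Let $Y_1=s_3-s_1$ and $Y_2=s_2-s_4$. In Step 4 we also choose signed measures $\delta_i$ on the triples $(u,r_i,r_{i+2})$. Our choices will satisfy three conditions.

- **(C1)** $g+t_1+t_2<G$.
- **(C2)** The $(w,z_i)$-marginal of $\delta_i$ is zero, and its $(w,z_{i+2})$-marginal is $-Gv_i$.
- **(C3)** $\delta_i(Y_i)\ge0$, and as $\varepsilon\to0$,
$$\beta_i:=\|\delta_i\|_{A_{i,i+2}}-\frac{t_i+\delta_i(Y_i)}{\sqrt{H\,\mathrm{Var}_A(Y_i)}}\ \longrightarrow\ -\infty.$$

**Step 2: Falsifying the unlabeled law.** Define a signed measure on $(w,z_1,\dots,z_4)$ by
$$\xi=\pi(\delta_1)^{(1,3)}+\pi(\delta_2)^{(2,4)}-G\,\pi(v)^{(3,4)}+G\,v_1^{(3)}+G\,v_2^{(4)}.$$
A superscript names the $z$-coordinates on which a term is placed. Each term is extended to the remaining $z$-coordinates by the uniform distribution.

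Every term has zero $w$-marginal. Together with (C2), this gives the following two-model marginals of $\xi$:
$$\xi_{12}=0,\qquad\xi_{13}=\pi(\delta_1),\qquad\xi_{24}=\pi(\delta_2),\qquad\xi_{34}=\pi(-Gv).\tag{2}$$
For large $n$, $\pi(A_n)+\xi/\sqrt n$ is a probability law. We run the rule with the unlabeled input belonging to this law and with labeled rows from $A_n$.

**Step 3: Using transitivity.** For a stable rule, the pairwise verdicts contain no cycle.

For Corollary 3 we argue by contraposition, and assume only that cycles have vanishing probability on every regular four-model sequence. Let $A_n'$ have unlabeled law $\pi(A_n)+\xi/\sqrt n$ and the same conditional law of the labels as $A_n$. This sequence is regular, and $\chi^2(A_n\|A_n')=O(1/n)$. The $\chi^2$-divergence of the $n$-fold products is therefore bounded. By Cauchy–Schwarz, cycles also have vanishing probability on our input.

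Without a cycle, $3\succ1\succ2\succ4$ implies $3\succ4$. In both cases, then,
$$\mathbb P(1\succ2)\le\mathbb P(3\succ4)+\mathbb P(1\succ3)+\mathbb P(4\succ2)+o(1).$$
Since $\xi_{12}=0$, the left side is the success probability on the original pair $P_n$.

By (2), Lemma 6 applies to each term on the right. For the first term, take $(i,j)=(4,3)$ and $\delta=-Gv$. Then
$$t+\delta(s_4-s_3)=G-g-t_1-t_2,$$
which is positive by (C1). For the other two terms, take $\delta_1$ and $\delta_2$. We obtain
$$\limsup_n\mathbb P(1\succ2)\le\Phi\big(G\|v\|_{A_{34}}\big)+\Phi(\beta_1)+\Phi(\beta_2).$$
Letting $\varepsilon\to0$ and using (C3) gives (1). It remains to satisfy (C1)–(C3).

**Step 4, case (a): Open-ended tasks or $L\ge3$.** Take $t_1=t_2=(G-g)/3$, so that (C1) holds. Set $e_i(u,r,r')=\varepsilon$ if $r$ and $r'$ have the same true score given $u$, and $e_i(u,r,r')=\varepsilon^2$ otherwise.

For every $w$ and $z\ne z'$, there is a triple $(u,r,r')$ with feature $w$, observations $z,z'$, and both scores zero. In Q&A, let $y$ be a third option. The measure
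$$[u,r,r']-[u,r,r]$$
has zero $(w,z_i)$-marginal, and its $(w,z_{i+2})$-marginal is $[w,z']-[w,z]$. These differences span all signed measures on $(w,z)$ with zero $w$-marginal, including $-Gv_i$. So some linear combination $\delta_i$, not depending on $\varepsilon$, satisfies (C2).

This $\delta_i$ is supported on triples with $Y_i=0$, each of mass at least $\varepsilon$ when $\varepsilon$ is small. Hence $\delta_i(Y_i)=0$ and $\|\delta_i\|_{A_{i,i+2}}=O(\varepsilon^{-1/2})$. Moreover, $\mathrm{Var}_A(Y_i)=O(\varepsilon^2)$. Therefore
$$\beta_i\le O(\varepsilon^{-1/2})-\Omega(\varepsilon^{-1}),$$
which proves (C3).

**Step 4, case (b): Two options.** Code the answers as $0$ and $1$. Put
$$\alpha_i(w)=G\,|v_i(w,1)|=\frac{G\,P(w)\,|\mathrm{Cov}_P(D,z_i\mid w)|}{\sigma_w^2},\qquad\alpha_i=\sum_w\alpha_i(w).$$

We claim that $\alpha_1+\alpha_2\le G$. Take two independent rows given $w$, marking the second with primes. We have $D=0$ exactly when $z_1=z_2$. So if $|D-D'|=1$, exactly one of the two answers differs between the rows. If $|D-D'|=2$, at most two differ. In all cases,
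$$|D-D'|\,\big(|z_1-z_1'|+|z_2-z_2'|\big)\le(D-D')^2.$$
Taking expectations and halving gives
$$|\mathrm{Cov}(D,z_1\mid w)|+|\mathrm{Cov}(D,z_2\mid w)|\le\mathrm{Var}(D\mid w),$$
and the claim follows.

Let $\eta=((1-\Lambda)G-g)/3>0$ and $t_i=\Lambda\alpha_i+\eta$. Then $g+t_1+t_2\le g+\Lambda G+2\eta<G$, which is (C1).

Fix $i$. For each $w$, let $\zeta=\zeta(w)$ be an answer with $-Gv_i(w,\zeta)=\alpha_i(w)$, and let $\bar\zeta=1-\zeta$. Then $-Gv_i(w,\bar\zeta)=-\alpha_i(w)$. Set $u_w=(w,\zeta)$ if $i=1$, and $u_w=(w,\bar\zeta)$ if $i=2$. On $u_w$, answering $\zeta$ more often makes model $3$ better, or model $4$ worse, respectively. For $u=(w,y)$, define
$$e_i(u,0,1)=e_i(u,1,0)=\frac{\varepsilon\,\alpha_i(w)}2\,\mathbb I(u=u_w)+\varepsilon^2,$$
and let
$$\delta_i=\sum_w\frac{\alpha_i(w)}2\Big([u_w,\bar\zeta,\zeta]-[u_w,\bar\zeta,\bar\zeta]+[u_w,\zeta,\zeta]-[u_w,\zeta,\bar\zeta]\Big).$$
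Condition (C2) holds by inspection, and $\delta_i(Y_i)=\alpha_i$.

Triples with equal answers have mass bounded away from zero as $\varepsilon\to0$. The other two triples for each $w$ have mass at least $\varepsilon\alpha_i(w)/2$. Hence
$$\|\delta_i\|^2_{A_{i,i+2}}\le\frac{\alpha_i}\varepsilon+O(1),\qquad\mathrm{Var}_A(Y_i)=\varepsilon\alpha_i+O(\varepsilon^2).$$
If $\alpha_i>0$, we use $t_i+\alpha_i=\sqrt H\alpha_i+\eta$ to get
$$\limsup_{\varepsilon\to0}\sqrt\varepsilon\,\beta_i\le\sqrt{\alpha_i}-\frac{\sqrt H\alpha_i+\eta}{\sqrt{H\alpha_i}}<0.$$
If $\alpha_i=0$, then $\delta_i=0$ and $\beta_i=-\Omega(1/\varepsilon)$. Either way (C3) holds. This proves Theorem 2 and Corollary 3. ∎

### A.2 Theorem 4

Let $S$ be a square-integrable function of IID rows $X_1,\dots,X_n$ and independent randomness. Put $f_S(x)=\sum_t\mathbb E[S\mid X_t=x]$. Orthogonal projection onto functions of single rows, followed by Cauchy–Schwarz, gives
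$$\mathrm{Var}(S)\ge\sum_t\mathrm{Var}\big(\mathbb E[S\mid X_t]\big)\ge\frac1n\mathrm{Var}\big(f_S(X_1)\big).\tag{3}$$

**Every debiasing method has an implicit weight.** Fix $P\in\mathcal P$. Let $\nu$ be a signed measure on $\{0,1\}^2$ with $\nu(1)=\nu(\tilde s)=0$. For small $|\epsilon|$, the law $P+\epsilon\nu$ lies in $\mathcal P$ and has the same proxy law as $P$.

The expectation of $F$ under this law is a polynomial in $\epsilon$ with derivative $\nu(f_F)$ at zero. By unbiasedness, this derivative equals $\nu(s)$. Since this holds for all such $\nu$, there is a number $\lambda=\lambda(P)$ with
$$f_F=s-\lambda\tilde s+\text{const}.$$

**Bounded harm limits the weight.** Fix two distinct values $x,x'$ of $(s,\tilde s)$. Couple two models, both with marginal $P$, so that the pairs $(x,x')$ and $(x',x)$ each have a small mass $\epsilon>0$, and the models coincide otherwise. Applying (3) to $F_1-F_2$ gives
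$$2\epsilon\,(f_F(x)-f_F(x'))^2\le n\,\mathrm{Var}(F_1-F_2)\le2\epsilon H\,(s(x)-s(x'))^2.\tag{4}$$

In case (a), take $x=(0,0)$ and $x'=(0,1)$. In Q&A, this means that one model repeats the judge's wrong answer while the other picks a different wrong answer. Then (4) forces $\lambda=0$, and (3) gives $\tau(F)\le1$.

With two options, the choice $\{x,x'\}=\{(1,1),(0,0)\}$ describes models that disagree where the judge is right. The choice $\{(1,0),(0,1)\}$ describes models that disagree where it is wrong. So (4) gives $(1\pm\lambda)^2\le H$. That is, $|\lambda|\le\Lambda$, where $\Lambda=\sqrt H-1\le1/2$.

**A limited weight limits the gain.** Put
$$\gamma=\mathbb E[\tilde s\mid s=1]-\mathbb E[\tilde s\mid s=0]\in[-1,1],\qquad V=\mathbb E\,\mathrm{Var}(\tilde s\mid s).$$
The squared correlation of $s$ and $\tilde s$ is $\gamma^2\mathrm{Var}(s)/(\gamma^2\mathrm{Var}(s)+V)$. DNH (Theorem 6) prove that it is at most $1/2$ whenever $1/2\le\mathrm{AG}\le b$. Thus $V\ge\gamma^2\mathrm{Var}(s)$. By (3),
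$$n\,\mathrm{Var}(F)\ge(1-\lambda\gamma)^2\mathrm{Var}(s)+\lambda^2V\ge\big((1-\lambda\gamma)^2+(\lambda\gamma)^2\big)\mathrm{Var}(s).$$
The function $q\mapsto(1-q)^2+q^2$ decreases for $q\le1/2$, and $\lambda\gamma\le\Lambda$. This proves the bound in (b).

**Sharpness.** Take PPI with weight $\Lambda$. Give the values $(s,\tilde s)=(0,0),(1,0),(0,1)$ the probabilities $\epsilon$, $\epsilon+\epsilon^2$ and $\epsilon^2$, and put the rest on $(1,1)$. For small $\epsilon$ this law is in $\mathcal P$, and
$$\mathrm{Var}(s)=\epsilon+O(\epsilon^2),\qquad\mathrm{Var}(s-\Lambda\tilde s)=\big((1-\Lambda)^2+\Lambda^2\big)\epsilon+O(\epsilon^2).$$
So the bound is approached as $\epsilon\to0$.

It remains to check the variance harm. Split $D=D_++D_-$ into its parts on prompts where the judge is right and wrong. Then
$$D-\Lambda\tilde D=(1+\Lambda)(D_-+qD_+),\qquad q=\frac{1-\Lambda}{1+\Lambda}\in[0,1].$$
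Variance is convex in $q$, so it suffices to show $\mathrm{Var}(D_-)\le\mathrm{Var}(D)$. We have
$$\mathrm{Var}(D)-\mathrm{Var}(D_-)=\mathbb E|D_+|-\mathbb ED_+\,(\mathbb ED+\mathbb ED_-).$$
Here $|\mathbb ED|\le1/2$ because $b_1,b_2\ge1/2$. Also $|\mathbb ED_-|\le1/2$, because the judge is wrong with probability $1-\mathrm{AG}\le1/2$. The difference is therefore nonnegative. ∎

### A.3 Theorem 5

Since $n\ge1/\kappa$, we have $\Delta\le\kappa$. Using an independent coin, choose an event $B\subseteq\{D=-1\}$ of probability $\Delta$. Define two more models by
$$s_3=s_1+\mathbb I(B),\qquad s_4=s_2-\mathbb I(B),\qquad\tilde s_3=\tilde s_4=1.$$
Both are at the frontier, because each has $\mathrm{AG}=b\ge1/2$. Model $3$ is a $\Delta$-improvement of model $1$, and model $2$ is a $\Delta$-improvement of model $4$. Let $\mathrm{GT}_{ij}$ be the probability that the ground truth ranking puts $i$ above $j$.

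The pair $\{3,4\}$ has the same unlabeled law in either listing order. Finding the better model therefore amounts to testing which order was used, from the labeled rows alone. The likelihood ratio is monotone in the difference of the two sample means, so the ground truth ranking is a Bayes test under the uniform prior. Hence at least one listing order has
$$\mathbb P(3\succ4)\le\mathrm{GT}_{34}.$$
We use that order in the four-model instance.

The law of $s_3-s_4$ arises from that of $D$ by moving mass $\Delta$ from $-1$ to $1$. Both values have probability at least $\kappa$ under $D$. So the $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is at most $2\Delta^2/\kappa$. Pinsker's inequality for $n$ samples gives
$$\mathrm{GT}_{34}\le\mathrm{GT}_{12}+\Delta\sqrt{n/\kappa}=\mathrm{GT}_{12}+a/2.$$

By stability, the pairwise verdicts are transitive. Therefore
$$\mathrm{GT}_{12}+a=\mathbb P(1\succ2)\le\mathbb P(3\succ4)+\mathbb P(1\succ3)+\mathbb P(4\succ2).$$
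The last two terms sum to at least $a/2$, so one of them is at least $a/4$. ∎
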